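# A Short Proof of Global Convergence for Composite-Step Trust-Region Real-Time Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Wang and Shao showed that their composite-step trust-region method asymptotically satisfies the KKT conditions of an inequality-constrained plant despite plant-model mismatch. This paper gives a short, self-contained proof with the same conclusion and the same penalty threshold. The setting is theirs: smooth models that match the plant to first order and are uniformly bounded on a compact input set, a strengthened constraint qualification, normal steps bounded by a multiple of the infeasibility, and exactly solved subproblems. We make two implicit requirements explicit: the model gradients are uniformly Lipschitz, and every rejection shrinks the radius. The theorem is false without either. The proof rests on one inequality: near a non-KKT point, the predicted decrease is at least a fixed multiple of the radius. It needs no criticality measure for the models, no parametric optimization theory, and no separate convergence arguments for feasibility and stationarity.

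**Keywords** — trust region, real-time optimization, composite step, global convergence, feasible direction

**Abbreviations:** KKT, Karush–Kuhn–Tucker; RTO, real-time optimization.

## 1 | INTRODUCTION

Real-time optimization (RTO) chooses the operating point of a plant from a model that is never exact. Modifier adaptation [10] corrects the values and gradients of the model at the current input. A fixed point of the corrected iteration then satisfies the first-order conditions of the plant, but the iteration need not approach such a point.

Trust regions supply the missing guarantee. They were applied to unconstrained and penalized RTO problems in [2, 3]. Zhang, Li, Wang and Shao [13] kept the inequality constraints in the subproblems by using the normal and tangential steps of [5, 11]. Their main result, Theorem 9 of [13], states that the iterates satisfy the plant KKT conditions asymptotically.

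Three lines of analysis bear on this result.

(1) *Criticality measures.* The standard approach [6] bounds the predicted decrease by a measure of nonstationarity. It shows that the lower limit of the measure is zero and then uses continuity to obtain the full limit. See [4] for a framework with general constraints and [9] for one in metric spaces. The proof in [13], the only one we know for this algorithm, takes this route. It uses eight preparatory results, a continuity theorem for parametric convex programs [7], and adaptations of three convergence theorems from [6].

(2) *Local descent.* One can instead prove uniform progress near each nonstationary point, as is customary for feasible-direction methods [12, 14]. The closest example we know is Lemma 7 of Larson, Menickelly and Zebiane [8], which gives a predicted decrease linear in the radius near a feasible point that is not a Fritz John point. Their proof uses a criticality measure, and their method keeps its iterates feasible and resets the radius after accepted steps. The method of [13] has neither safeguard.

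(3) *Capture.* When each decrease of the objective dominates the length of the step, the iterates cannot leave a neighborhood of an accumulation point. This argument is familiar from convergence proofs for analytic costs [1]. A similar estimate of path length appears in the proof of Theorem 6.4.6 of [6].

This paper combines the last two ideas. The main observation is that near a feasible non-KKT point, one fixed direction is an admissible descent direction for the tangential problems of all the models, even when the iterates are infeasible. Feasible and infeasible non-KKT points then obey the same inequality, and a single capture argument excludes both.

Sections 2 and 3 state the problem and the algorithm. Section 4 gives the assumptions and the proof. Section 5 shows why the two requirements mentioned in the abstract cannot be dropped, and Section 6 summarizes.

## 2 | PRELIMINARIES

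### 2.1 | Plant and models

The plant problem, with input $u\in\mathbb R^{n_u}$, is

$$
\min_u\ \phi_p(u)\quad \text{s.t.}\quad g_{p,i}(u)\le 0,\quad i=1,\dots,n_g. \tag{1}
$$

Iteration $k$ uses model functions $\phi_{m,k}$ and $g_{m,k,i}$ such that, at the current input $u_k$,

$$
\phi_{m,k}=\phi_p,\qquad g_{m,k,i}=g_{p,i},\qquad \nabla\phi_{m,k}=\nabla\phi_p,\qquad \nabla g_{m,k,i}=\nabla g_{p,i}. \tag{2}
$$

Norms are Euclidean. For a penalty coefficient $\sigma>0$, the infeasibility and the merit function of the plant are

$$
c_p=\|\max(g_p,0)\|,\qquad f_p=\phi_p+\sigma c_p. \tag{3}
$$

The same formulas define $c_{m,k}$ and $f_{m,k}$ for the model.

### 2.2 | Asymptotic optimality

Define the residual

$$
R(u)=\inf_{\lambda\ge0}\Big\{\Big\|\nabla\phi_p(u)+\sum_i\lambda_i\nabla g_{p,i}(u)\Big\|+\sum_i\lambda_i|g_{p,i}(u)|\Big\}. \tag{4}
$$

A KKT point is a feasible point at which some $\lambda\ge0$ makes the expression in braces vanish.

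In [13], asymptotic optimality is expressed by $c_p(u_k)\to0$ and $\pi_p(u_k)\to0$. Here $\pi_p=\min(1,\chi_p)$ and

$$
\begin{aligned}
\chi_p(u)=\max_{\|d\|\le1}\ &-\nabla\phi_p(u)^Td\\
\text{s.t.}\ \ &g_{p,i}(u)+\nabla g_{p,i}(u)^Td+\tfrac12\beta_c\|d\|^2\le\max(g_{p,i}(u),0)\quad\text{for all } i,
\end{aligned} \tag{5}
$$

with $\beta_c>0$ as in A2 below. We need $\pi_p$ only to recover the conclusion in its original form.

## 3 | COMPOSITE-STEP TRUST-REGION FRAMEWORK

### 3.1 | Algorithm description

**Algorithm 1: Composite-step trust-region method** (Algorithm 4 of [13])

**Step 0: Initialization.** Fix $u_0$, $\sigma>0$, $0<\Delta_0<\Delta_{\max}$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2$ and $0<\xi<1$. Repeat Steps 1–5 for $k=0,1,\dots$

**Step 1: Model.** Take a model for which (2) holds.

**Step 2: Normal step.** If $c_{m,k}(u_k)=0$, put $n_k=0$. Otherwise let $n_k$ be any solution of

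$$
\min_n\ c_{m,k}(u_k+n)\quad\text{s.t.}\quad\|n\|\le\xi\Delta_k. \tag{6}
$$

**Step 3: Tangential step.** With $v_k=u_k+n_k$, let $t_k$ be any solution of

$$
\min_t\ \phi_{m,k}(v_k+t)\quad\text{s.t.}\quad c_{m,k}(v_k+t)\le c_{m,k}(v_k),\quad\|n_k+t\|\le\Delta_k. \tag{7}
$$

**Step 4: Acceptance.** Put $s_k=n_k+t_k$ and

$$
\delta f_{m,k}=f_{m,k}(u_k)-f_{m,k}(u_k+s_k),\qquad
\rho_k=\frac{f_p(u_k)-f_p(u_k+s_k)}{\delta f_{m,k}}. \tag{8}
$$

The iteration is *successful* if $\rho_k>\eta_1$, and then $u_{k+1}=u_k+s_k$. Otherwise $u_{k+1}=u_k$.

**Step 5: Radius.** After an unsuccessful iteration, $\Delta_{k+1}=\gamma_1\Delta_k$. After a successful one, $\Delta_{k+1}=\min(\gamma_2\Delta_k,\Delta_{\max})$ if $\rho_k>\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

### 3.2 | Implementation issues

Two boundary cases need a convention. First, when $\rho_k=\eta_1$, the rules printed in [13] reject the step but keep the radius. This can stall the method (Section 5.2), so Step 5 shrinks the radius. The proof below also works if such steps are accepted instead.

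Second, $\rho_k$ is undefined when $\delta f_{m,k}=0$. We count this iteration as unsuccessful. One could equally stop, because Lemma 2 shows that $u_k$ is then a KKT point.

## 4 | GLOBAL CONVERGENCE

### 4.1 | Proof structure

We shall find, for each non-KKT point $\bar u$ of the input set, constants $a,r>0$ such that

$$
\|u_k-\bar u\|<r\quad\Longrightarrow\quad \delta f_{m,k}\ge a\Delta_k. \tag{9}
$$

Lemma 1 estimates the normal step, and Lemma 2 proves (9). Theorem 3 shows that a point satisfying (9) cannot be an accumulation point. Only elementary calculus and compactness are used.

### 4.2 | Global convergence of the composite-step method

#### 4.2.1 | Assumptions

The labels agree with those of [13].

**A1-Smoothness.** The plant functions and all model functions are of class $C^2$.

**A2-Boundedness.** (a) One compact convex set $\mathcal U$ contains every input $u_k+n$ or $v_k+t$ that is feasible in a subproblem solved by the algorithm. (b) On $\mathcal U$, the functions $\phi_{m,k}$, $g_{m,k,i}$ and their gradients are bounded uniformly in $k$ and have a common Lipschitz constant $\beta_c>0$.

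**A3-Consistent normal steps.** For some $\beta_m>0$, every normal step satisfies $\|n_k\|\le\beta_m c_{m,k}(u_k)$.

**A4-Plant constraints.** (a) At each feasible $u$, some direction $d$ has $\nabla g_{p,i}(u)^Td<0$ whenever $g_{p,i}(u)=0$. (b) There is $\kappa_c>0$ such that at each $u\in\mathcal U$, some unit vector $d$ has $\nabla g_{p,i}(u)^Td<-\kappa_c$ whenever $g_{p,i}(u)>0$.

**A5-Subproblem optimality.** The computed solutions of (6) and (7) are global minimizers.

**A6-Sufficiently large penalty.** With $\beta^N$ as in Remark 1,

$$
\sigma\ge\sigma_{\min}=\frac{2\beta_c}{\kappa_n},\qquad
\kappa_n=\min\Big(\frac{\kappa_c}{2},\frac{\kappa_c^2}{\beta^N\beta_m}\Big). \tag{10}
$$

**A7-First-order matching.** Every model satisfies (2).

**Remark 1: The constants.** By A2(b), the gradients

$$
\nabla(c_{m,k}^2)=2\sum_i\max(g_{m,k,i},0)\nabla g_{m,k,i}
$$

have a common Lipschitz constant on $\mathcal U$. Let $\beta^N>0$ be any such constant. The value used in [13] is admissible, and with it (10) is exactly the threshold in Eq. (71) of [13].

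The Lipschitz bounds in A2(b) are stated in Remark 1 of [13] and used throughout that proof. The bound for $\nabla\phi_{m,k}$ does not follow from the assumptions listed there, which omit the Hessian of the model cost. Section 5.1 shows that no proof can simply drop it.

**Remark 2: Size of the mismatch.** By A2(a), the points $u_k$, $v_k$ and $u_k+s_k$ lie in $\mathcal U$. The differences $\phi_p-\phi_{m,k}$ and $g_{p,i}-g_{m,k,i}$ vanish to first order at $u_k$, and their gradients are uniformly Lipschitz on $\mathcal U$. The map $y\mapsto\|\max(y,0)\|$ is 1-Lipschitz. Taylor's formula therefore gives a constant $M>0$ such that, for all $k$,

$$
|f_p(u_k+s_k)-f_{m,k}(u_k+s_k)|\le M\Delta_k^2. \tag{11}
$$

#### 4.2.2 | Feasibility improvement

The gains of the normal and tangential steps are

$$
N_k=c_{m,k}(u_k)-c_{m,k}(v_k),\qquad T_k=\phi_{m,k}(v_k)-\phi_{m,k}(u_k+s_k).
$$

Both are nonnegative, because zero is feasible in (6) and (7). The first lemma condenses the calculations in Theorem 3, Lemma 6 and Theorem 7 of [13].

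**Lemma 1 (the normal step pays for its cost).** *Under A1–A7, for every $k$,*

$$
N_k\ge\frac{\kappa_c}{2}\ell_k\quad\text{and}\quad \delta f_{m,k}\ge\frac\sigma2N_k+T_k,
\qquad\text{where }\ \ell_k=\min\Big(\xi\Delta_k,\frac{2\kappa_c}{\beta^N}c_p(u_k)\Big). \tag{12}
$$

*Proof.* Write $c=c_p(u_k)=c_{m,k}(u_k)$. The first inequality is trivial if $c=0$. Otherwise take $d$ from A4(b) at $u_k$. By (2), the derivative of $c_{m,k}^2$ at $u_k$ along $d$ is at most

$$
-2\kappa_c\sum_i\max(g_{p,i}(u_k),0)\le-2\kappa_c c.
$$

Comparing $n_k$ with the feasible step $\ell_kd$ in (6) gives

$$
c^2-2cN_k\le(c-N_k)^2\le c^2-2\kappa_c c\,\ell_k+\tfrac12\beta^N\ell_k^2\le c^2-\kappa_c c\,\ell_k,
$$

which proves the first inequality.

Since $\|n_k\|\le\min(\xi\Delta_k,\beta_mc)$, we obtain $\kappa_n\|n_k\|\le\kappa_c\ell_k/2\le N_k$. Hence

$$
\phi_{m,k}(v_k)-\phi_{m,k}(u_k)\le\beta_c\|n_k\|\le\frac{\beta_c}{\kappa_n}N_k. \tag{13}
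$$

The tangential step does not raise $c_{m,k}$, so $\delta f_{m,k}\ge(\sigma-\beta_c/\kappa_n)N_k+T_k$. Now apply (10). □

#### 4.2.3 | Merit function improvement

**Lemma 2 (linear decrease near a non-KKT point).** *Under A1–A7, if $\bar u\in\mathcal U$ is not a KKT point of (1), then there are $a,r>0$ such that (9) holds for all $k$.*

*Proof.* Because $\Delta_k\le\Delta_{\max}$, it suffices to bound $\delta f_{m,k}$ below by $\min(\alpha\Delta_k,\alpha')$ for constants $\alpha,\alpha'>0$. If $\bar u$ is infeasible, then $c_p\ge c_p(\bar u)/2>0$ near $\bar u$, and (12) is such a bound. Suppose from now on that $\bar u$ is feasible, with active set $I$.

*A direction for the plant.* Let $H$ be the convex hull of $\nabla\phi_p(\bar u)$ and the vectors $\nabla g_{p,i}(\bar u)$, $i\in I$. Then $0\notin H$. Indeed, a vanishing convex combination would make $\bar u$ a KKT point if the weight of $\nabla\phi_p(\bar u)$ were positive, and would contradict A4(a) if that weight were zero.

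Let $z$ be the point of $H$ nearest the origin, and put $d=-z/\|z\|$ and $b=\|z\|/2$. Every $y\in H$ satisfies $y^Tz\ge\|z\|^2$, that is, $y^Td\le-2b$.

*The same direction serves all the models.* If $h$ stands for $\nabla\phi$, $g_i$ or $\nabla g_i$, then (2) and A2(b) give, for $w\in\mathcal U$,

$$
\|h_{m,k}(w)-h_p(\bar u)\|\le\beta_c\|w-u_k\|+\|h_p(u_k)-h_p(\bar u)\|.
$$

Hence there is $\epsilon>0$, independent of $k$, such that whenever $u_k$ and $w\in\mathcal U$ are within $2\epsilon$ of $\bar u$,

$$
\nabla\phi_{m,k}(w)^Td<-b,\qquad
\nabla g_{m,k,i}(w)^Td<0\ \ (i\in I),\qquad
g_{m,k,i}(w)<0\ \ (i\notin I). \tag{14}
$$

By A3, $\|v_k-\bar u\|\le\|u_k-\bar u\|+\beta_mc_p(u_k)$. As $c_p(\bar u)=0$, we can choose $r\in(0,\epsilon]$ so that $\|u_k-\bar u\|<r$ implies $\|v_k-\bar u\|\le\epsilon$.

*A tangential step along this direction.* Fix such a $k$ and put $\bar\tau=\min((1-\xi)\Delta_k,\epsilon)$. Let $\tau$ be the largest number in $[0,\bar\tau]$ for which

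$$
c_{m,k}(v_k+\tau d)\le c_{m,k}(v_k),\qquad
\phi_{m,k}(v_k+\tau d)\le\phi_{m,k}(v_k)-b\tau. \tag{15}
$$

It exists because these conditions are closed and hold at zero. The step $t=\tau d$ is feasible in (7). Thus $w=v_k+\tau d$ lies in $\mathcal U$, and (14) holds there.

A small further move along $d$ lowers the model cost at a rate greater than $b$, lowers the constraints in $I$, and leaves the other constraints negative. It therefore preserves (15), which forces $\tau=\bar\tau$. By (12) and A5,

$$
\delta f_{m,k}\ge T_k\ge b\min((1-\xi)\Delta_k,\epsilon).\qquad\square
$$

#### 4.2.4 | First-order optimality

**Theorem 3 (global convergence; Theorem 9 of [13]).** *Under A1–A7, every accumulation point of the iterates of Algorithm 1 is a KKT point of (1). Moreover, along the whole sequence,*

$$
c_p(u_k)\to0,\qquad R(u_k)\to0,\qquad \pi_p(u_k)\to0.
$$

*Proof.* Lemma 1 gives $\delta f_{m,k}\ge0$, so $F_k=f_p(u_k)$ is nonincreasing. It has a finite limit $F_\infty$ because $\mathcal U$ is compact. Suppose that an accumulation point $\bar u$ is not a KKT point, and take $a,r$ from Lemma 2.

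*The iterates stay near $\bar u$.* Put

$$
V_k=\|u_k-\bar u\|+\frac{F_k-F_\infty}{\eta_1a},
$$

and choose $K$ with $V_K<r$. Whenever $V_k<r$, inequality (9) applies. A successful iteration then moves the input by at most $\Delta_k$ and lowers $F_k$ by at least $\eta_1a\Delta_k$. An unsuccessful one does not move the input. In both cases $V_{k+1}\le V_k$. By induction, $\delta f_{m,k}\ge a\Delta_k$ for all $k\ge K$.

*They cannot stay there.* For $k\ge K$, (11) gives $\rho_k\ge1-M\Delta_k/a$. The radius can therefore shrink only when $\Delta_k\ge(1-\eta_1)a/M$, so

$$
\Delta_k\ge\Delta_*=\min\big(\Delta_K,\ \gamma_1(1-\eta_1)a/M\big)>0\qquad(k\ge K).
$$

Infinitely many iterations must be successful, since otherwise $\Delta_k\to0$. From index $K$ on, each of them lowers $F_k$ by at least $\eta_1a\Delta_*$. This contradicts the finiteness of $F_\infty$ and proves the first assertion.

*The three limits.* Along any convergent subsequence the limit is a KKT point. Thus $c_p(u_k)\to0$ along it, and inserting a multiplier of the limit into (4) shows that $R(u_k)\to0$ along it too. Compactness extends both limits to the whole sequence.

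Finally, any $d$ feasible in (5) has $\nabla g_{p,i}(u)^Td\le|g_{p,i}(u)|$. For every $\lambda\ge0$ it follows that

$$
-\nabla\phi_p(u)^Td\le\Big\|\nabla\phi_p(u)+\sum_i\lambda_i\nabla g_{p,i}(u)\Big\|+\sum_i\lambda_i|g_{p,i}(u)|.
$$

Hence $0\le\pi_p\le\chi_p\le R$, and $\pi_p(u_k)\to0$. □

### 4.3 | Relationship with the original proof

The normal-step calculation is common to both proofs, since it determines the threshold (10). The savings come afterwards.

| Task | Proof in [13] | Present proof |
|---|---|---|
| Tangential decrease | Convex restrictions, criticality measures and a three-case decrease estimate (Lemma 4, Theorem 5) | A move along one fixed direction |
| Passing between models and plant | Continuity of a parametric optimal value (Lemma 8, based on [7]) | Persistence of the strict inequalities (14) |
| Convergence | Separate arguments for feasibility and stationarity, adapted from Theorems 15.4.6, 15.4.10 and 6.4.6 of [6] | One contradiction using $V_k$ |

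The reason is the order of the argument. Once a non-KKT point is fixed, any positive constant in (9) suffices. There is no need to know how that constant depends on the point, which is the information that a criticality measure and its continuity provide.

## 5 | CASE STUDIES

Two scalar examples show that the clarifications in Remark 1 and Section 3.2 are needed for the theorem itself. In both, $u_0=0$, $\Delta_0=1$, $\mathcal U=[-1,1]$ and $g_p=g_{m,k}\equiv-1$. Thus $n_k=0$, A3 and A4 hold trivially, and $\sigma$ has no effect.

### 5.1 | Unbounded curvature of the model cost

Take

$$
\phi_p(u)=u,\qquad \phi_{m,k}(u)=\frac{2\gamma_1^k}{3\pi}\sin\frac{3\pi u}{2\gamma_1^k}.
$$

These smooth models match the plant to first order at zero. Their values and first derivatives are bounded by 1, so they satisfy the boundedness assumption as printed in [13].

If $u_k=0$ and $\Delta_k=\gamma_1^k$, then $t_k=\Delta_k$ solves (7) globally and gives $\rho_k=-3\pi/2$. With this choice every step is rejected, and the iterates remain at the non-KKT point $0$. The Lipschitz bound on $\nabla\phi_{m,k}$ therefore cannot be omitted.

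### 5.2 | Rejection without contraction

Take $\phi_p(u)=u+(1-\eta_1)u^2$ and $\phi_{m,k}(u)=u$. Then $s_0=-1$ and $\rho_0=\eta_1$. If this step is rejected and the radius is kept, the same iteration repeats forever, although $\phi_p'(0)=1$.

## 6 | CONCLUSION

Under the hypotheses used in the original proof, and with the radius reduced at every rejection, the convergence theorem of [13] follows from two elementary lemmas. Near a non-KKT point, one of the two steps predicts a decrease proportional to the radius. If the iterates accumulated at such a point, they would stay near it and drive the merit function to $-\infty$. The penalty threshold is unchanged, and the infeasibility and the stationarity measure both tend to zero along the whole sequence.
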